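# A Sharp Threshold for Online Allocation of Counting Tasks in Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counting task asks that enough agents reach a region, without naming them. When such tasks arrive one after another, a controller must choose whom to send before it knows what comes next. We ask when the total travel can be kept within a constant factor of the best plan made in hindsight. We consider $M$ single-integrator agents in $\mathbb R^n$ and compact convex regions. Each task specifies how many agents may be absent from its region; this number may vary between tasks and is at most $s$. For $n\ge2$, the answer changes at $s/M=2^{-n}$. If $M>2^ns$, a deterministic controller attains a factor that depends only on $n$ and $s/M$. If $n\ge 2$ and $2\le M\le 2^ns-5$, no controller attains any finite factor, even with randomization and even when all regions are balls. The five team sizes in between are left open. We also show that, when every task excuses exactly $s$ agents and the team starts at one point, the worst-case cost of preassigning a subteam is a finite multiple of the optimum if and only if $M>2^ns$.

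## I. Introduction

Many requirements on a robot team are head counts: ten drones at this site now, eight at another site later. Any subteam of the right size will do, so a controller can save travel by choosing well. The difficulty is that a good choice depends on requests that have not yet arrived.

Counting temporal logics describe such requirements, and plans for them can be computed offline when the whole specification is known [2]. Control barrier functions (CBFs) enforce them in real time. Ong et al. [3] do so with one constraint per agent. Mitsos, Haesaert and Liu [1] use one differentiable barrier per task and treat both invariance and convergence. A stated motivation of [1] is that assigning agents in advance can become inefficient as conditions change. The guarantees in [1], [3] concern satisfaction of the tasks. They leave open how efficient an online allocation can be.

Competitive analysis answers this question at the two extreme counts. If every agent must attend every convex region, the problem is *convex body chasing* [4], which admits a competitive ratio linear in the dimension [5], [6]. If one agent suffices, Bubeck, Rabani and Sellke [7] showed that no finite ratio exists for two or more agents in dimension two or more. We are not aware of a result for the counts in between. A natural guess comes from Helly's theorem. When $M>(n+1)s$, regions that each miss at most $s$ agents have a common point, a fact used in resilient consensus [9]. The whole team can then meet the tasks by gathering, which suggests a threshold at $s/M=1/(n+1)$.

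In this paper, we show that the threshold is instead $2^{-n}$ (Theorem IV.3). For $M>2^ns$, we combine the Fefferman–Shvartsman finiteness principle [8] with convex body chasing and obtain a ratio that does not grow with $M$ at fixed $s/M$. Most of the work lies in the converse for $n\ge2$ and $2\le M\le2^ns-5$. It applies to every causal controller, including any CBF-based one, that comes within a fixed distance of meeting each task before the next arrives. The proof has two new parts: a planar construction that defeats up to $4s-5$ agents, and a step that adds $2^ns$ agents in passing from $\mathbb R^n$ to $\mathbb R^{n+1}$. The same tools determine the price of preassignment up to a factor depending only on $n$ (Corollary IV.4).

Sec. II states the problem, and Sec. III constructs the hard task sequences. Sec. IV gives the controller and proves the main theorem. Sec. V evaluates the thresholds for drone fleets, and Sec. VI concludes.

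## II. Preliminaries & Problem Formulation

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\mathcal C^\delta$ is the closed $\delta$-neighborhood of a set $\mathcal C$. The symbols $\mathbb P$ and $\mathbb E$ denote probability and expectation.

### A. System model

The agents obey $\dot{\mathbf x}_i=\mathbf u_i$, with $\mathbf x_i,\mathbf u_i\in\mathbb R^n$ and $i=1,\dots,M$. A *configuration* is $\tilde{\mathbf x}=(\mathbf x_1,\dots,\mathbf x_M)$, and $\tilde{\mathbf 0}$ places all agents at the origin. The least total travel between two configurations is

$$d(\tilde{\mathbf x},\tilde{\mathbf y})=\sum_i\|\mathbf x_i-\mathbf y_i\|.$$

### B. Lipschitz selections and convex body chasing

We use two published results. A *selection* of a set-valued map $F$ is a map $f$ with $f(p)\in F(p)$ for all $p$.

**Theorem II.1** ([8, Thm. 1.2]). *There is a constant $\gamma_n$, depending only on $n$, with the following property. Let $F$ assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a pseudometric space. If every restriction of $F$ to at most $2^n$ points has a $\lambda$-Lipschitz selection, then $F$ has a $\gamma_n\lambda$-Lipschitz selection.*

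**Theorem II.2** ([6, Thm. 1.1]). *There is a deterministic rule which, given a starting point and nonempty compact convex sets $\mathcal K_1,\mathcal K_2,\ldots\subset\mathbb R^n$ one at a time, chooses $\mathbf y^t\in\mathcal K_t$ before seeing $\mathcal K_{t+1}$. Its path is at most $n$ times as long as the shortest path from the same point that visits the sets in order.*

### C. Problem formulation

**Definition II.3.** A *counting task* $(\mathcal C,k)$ consists of a closed convex *region* $\mathcal C$ and an integer *allowance* $k\ge0$. A configuration satisfies it if at most $k$ agents lie outside $\mathcal C$. A *round* is a finite nonempty list of tasks to be satisfied simultaneously. A *mission* is a finite sequence of rounds.

For $M$ agents, this is the requirement "at least $m=M-k$ agents in $\mathcal C$" of [1]. A *plan* from $\tilde{\mathbf x}^0$ is a sequence $\tilde{\mathbf x}^1,\dots,\tilde{\mathbf x}^T$ in which $\tilde{\mathbf x}^t$ satisfies round $t$. Its cost is

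$$J=\sum_{t=1}^T d(\tilde{\mathbf x}^{t-1},\tilde{\mathbf x}^t),$$

and OPT is the least cost of a plan. Fix $0\le s<M$. A mission is *$s$-admissible* if its regions are compact, its allowances are at most $s$, and it has a plan.

**Definition II.4.** An *online controller* chooses $\tilde{\mathbf x}^t$ knowing only rounds $1,\dots,t$. It may use memory and random choices. It is *$K$-competitive* from $\tilde{\mathbf x}^0$ if there is a constant $c$ such that $\mathbb E J\le K\cdot\mathrm{OPT}+c$ for every fixed $s$-admissible mission.

**Problem II.5.** For which $n$, $M$ and $s$ is there a $K$-competitive controller with $K<\infty$?

## III. Hard Missions for Counting Tasks

In this section, all regions are closed half-spaces and all allowances are at most $s$. The team size $a$ varies. Random missions have finitely many outcomes, each of which has a plan for the team.

**Definition III.1.** The *tour cost* of a mission from $\tilde{\mathbf p}$ is the least travel needed to start at $\tilde{\mathbf p}$, carry out the mission, and return to $\tilde{\mathbf p}$.

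- A random mission is *$R$-hard* for $a$ agents if every deterministic online controller for $a$ agents, from every initial configuration, has $\mathbb P(J\ge R)\ge1/2$.
- A deterministic mission is *$R$-crowded* for $a$ agents if the regions of each round have a common point, and every plan for $a+1$ agents, from every initial configuration, costs at least $R$.

We write $\mathsf H(n,a)$ if, for every $R>0$, some random mission in $\mathbb R^n$ is $R$-hard for $a$ agents and has expected tour cost at most $1$ from $\tilde{\mathbf 0}$ for these agents. We define $\mathsf C(n,a)$ in the same way with crowded missions.

An extra agent can be a burden, since allowances count absent agents. In particular, if a team satisfies a task, so does every subteam.

We often derive one online controller from another. The derived controller is specified only while the cost of the original is below a stated bound. After that, it chooses arbitrary feasible configurations.

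### A. Repetition and tolerance

**Lemma III.2.** *Let $c\ge1$ be a constant. Suppose that, for every $R$, there is an $R$-hard mission for $a$ agents in $\mathbb R^n$ whose expected tour cost from some configuration is at most $c$. Then $\mathsf H(n,a)$ holds. The same is true for crowded missions and $\mathsf C(n,a)$.*

*Proof.* Call the configuration $\tilde{\mathbf p}$. Concatenate $N$ independent copies of the mission, where $Nc\ge2d(\tilde{\mathbf 0},\tilde{\mathbf p})$. The expected tour cost from $\tilde{\mathbf 0}$ is at most $2Nc$.

Conditionally on the earlier copies, each copy costs an online controller at least $R$ with probability at least $1/2$. Comparison with a binomial variable gives $\mathbb P(J\ge NR/2)\ge1/2$. Scaling space by $1/(2Nc)$ yields an $R/(4c)$-hard mission with expected tour cost at most $1$. In the crowded case, every copy costs $a+1$ agents at least $R$. ∎

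A configuration satisfies a round *up to $\delta$* if it does so after each region $\mathcal C$ is replaced by $\mathcal C^\delta$. Let $\mathcal X$ be a closed set of configurations in which every round can be satisfied. We say that a mission is $R$-hard *in $\mathcal X$* if it is $R$-hard for controllers that start and remain in $\mathcal X$.

**Lemma III.3.** *Let a mission be $R$-hard in $\mathcal X$, and let $\mathcal B\subset\mathcal X$ be bounded. There is $\delta>0$ such that every deterministic online controller in $\mathcal X$ that starts in $\mathcal B$ and satisfies the rounds up to $\delta$ has $\mathbb P(J\ge R/2)\ge1/2$.*

*Proof.* Let $T$ bound the number of rounds. While its cost is below $R/2$, the controller stays in a fixed compact set $\mathcal W\subset\mathcal X$.

For small $\delta$, any configuration in $\mathcal W$ that satisfies one of the finitely many rounds up to $\delta$ is within $R/(4T)$ of a configuration in $\mathcal X$ that satisfies it exactly. Indeed, a sequence of counterexamples with $\delta\to0$ would have a convergent subsequence with the same round and the same absent agents for each task. Its limit would satisfy that round exactly, a contradiction.

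Replace each configuration by such a nearby one. This gives an exact online controller, which pays less than $R$ whenever the original pays less than $R/2$. ∎

### B. Adding a dimension

**Lemma III.4.**

*(i) $\mathsf C(n,a)$ and $\mathsf C(n,b)$ imply $\mathsf C(n+1,a+b)$.*

*(ii) $\mathsf H(n,a)$ and $\mathsf C(n,b)$ imply $\mathsf H(n+1,a+b)$.*

*Proof.* Fix $R$. Let $\mathcal A$ and $\mathcal A'$ be the given missions for $a$ and $b$ agents, with parameter $5R$. Put $L=16R$, and write points of $\mathbb R^{n+1}$ as $(\mathbf y,h)$. For a half-space $H=\{\mathbf v^\top\mathbf y\le\beta\}$, define

$$H^-=\{\mathbf v^\top\mathbf y\le\beta(1-h/L)\},\qquad H^+=\{\mathbf v^\top\mathbf y\le\beta h/L\}.$$

The half-space $H^-$ has slice $H$ at height $0$ and contains $(\mathbf 0,L)$. Likewise, $H^+$ has slice $H$ at height $L$ and contains $(\mathbf 0,0)$. The new mission has three parts:

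1. One round with the regions $\{\pm y_j\le0\}$, $j=1,\dots,n$, and allowance zero. It forces all agents onto the axis $\mathbf y=\mathbf 0$.
2. The mission $\mathcal A$, with each $H$ replaced by $H^-$.
3. The mission $\mathcal A'$, with each $H$ replaced by $H^+$.

Place $a$ agents at $(\mathbf 0,0)$ and $b$ agents at $(\mathbf 0,L)$. Each group performs its own tour at its own height while the other waits. The waiting group lies in all the regions concerned. The expected tour cost is therefore at most $2$. In case (i), the regions of each round still have a common point.

Now consider any team, and call an agent *low* if $h\le L/2$ after part 1, and *high* otherwise. While the total cost is below $R$, low agents stay in the convex set $\{\|\mathbf y\|\le R,\ h\le3L/4\}$. On this set, the projection

$$\pi^-(\mathbf y,h)=\frac{\mathbf y}{1-h/L}$$

has derivative of norm at most $4+16R/L=5$. Moreover, $(\mathbf y,h)\in H^-$ if and only if $\pi^-(\mathbf y,h)\in H$. So, if $J<R$, the projections of the low agents carry out $\mathcal A$ at cost below $5R$. Symmetrically, the images of the high agents under $(\mathbf y,h)\mapsto L\mathbf y/h$ carry out $\mathcal A'$ at cost below $5R$.

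For (i), a team of $a+b+1$ agents has at least $a+1$ low agents or at least $b+1$ high agents. Either alternative rules out $J<R$.

For (ii), a team of $a+b$ agents has at least $b+1$ high agents or at least $a$ low agents. The first alternative rules out $J<R$. In the second, select $a$ low agents; this choice precedes all randomness in the mission. Their projections define an online controller for $\mathcal A$, so $\mathbb P(J<R)\le1/2$.

Lemma III.2 completes both parts. ∎

**Proposition III.5.** *$\mathsf C(n,a)$ holds for all $n\ge1$ and $0\le a\le2^ns$.*

*Proof.* For $n=1$, write $a=a_0+a_1$ with $0\le a_0,a_1\le s$. Present the task $((-\infty,0],a_1)$ and then the task $([R,\infty),a_0)$. A team with $a_0$ agents at $0$ and $a_1$ agents at $R$ need not move. A team of $a+1$ agents needs $a_0+1$ agents in the first region and $a_1+1$ in the second, so some agent travels at least $R$. Lemma III.2 gives $\mathsf C(1,a)$. Induction with Lemma III.4(i) gives the rest. ∎

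### C. A game on the line

Finite nonempty sets $Z_1,Z_2,\ldots\subset\mathbb R$ are revealed in turn. A player picks $z^t\in Z_t$ and pays $\sum_{t\ge2}|z^t-z^{t-1}|$. This game is known to have no finite competitive ratio [10], [7, Lemma 2.3]. We need a version that holds with fixed probability. We prove it by a two-copy argument in the spirit of [11], [12].

**Lemma III.6.** *For all $R,\kappa>0$, there is a random finite sequence of finite subsets of $[0,\kappa]$, with finitely many outcomes, such that the expected optimal cost is at most $1$ and every deterministic online player pays at least $R$ with probability at least $1/2$.*

*Proof.* Call $r$ *attainable* if, for every $\epsilon\in(0,1)$, there is such a sequence in $[0,\epsilon]$ with expected optimal cost at most $1$, on which every online player pays at least $r$ with probability at least $1-\epsilon$. Alternating between two nearby singletons shows that $1$ is attainable. It suffices to show that the attainable numbers are unbounded.

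Suppose that their supremum $r^*$ is finite. Let $S$ count the heads in $N$ fair tosses, and fix $N$ so large that $\mathbb E|S-N/2|\ge r^*+2$. Take an attainable $r\ge1$, a number $\epsilon\le1/(N+1)$, and a corresponding sequence $(Z_t)$. Put $D=r+\epsilon$.

A *trial* first presents $\{0,D\}$. It then tosses a coin and, using a fresh copy of $(Z_t)$, presents either the sets $Z_t\cup\{D\}$ or the sets $\{0\}\cup(D+Z_t)$. Thus the coin selects the side on which the game is played.

The online player chooses a side before the toss. If that side is selected, it must play the game or cross a gap of length at least $r$. Whatever the past, the trial therefore costs it at least $r$ with probability at least $(1-\epsilon)/2$.

Group the trials into blocks of $N$. In each block, an offline player stays on the side that is selected less often. Its expected cost per block is at most

$$D+(1+2\epsilon)\,\mathbb E\min\{S,N-S\}\le r^*+\epsilon+(1+2\epsilon)\Big(\frac N2-r^*-2\Big)\le\frac N2-1 .$$

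Take $B$ blocks. By comparison with a binomial variable, every online player pays at least $r(1-2\epsilon)BN/2$, with a probability that tends to $1$ as $B\to\infty$, uniformly over players. Scale the line by $1/(B(N/2-1))$. The interval containing the sets shrinks to zero length as $B\to\infty$, so $r(1-2\epsilon)N/(N-2)$ is attainable. This exceeds $r^*$ when $r$ is close to $r^*$ and $\epsilon$ is small, a contradiction. ∎

### D. A hard mission in the plane

Let $s\ge1$ and $2\le a\le\max\{2,4s-5\}$. We first confine the agents to vertical lines $x=0,1,2,3$, called *tracks*, and encode the game above. We then remove the confinement.

The reference team has $b^+$ *upper anchors* at $(0,3)$, $b^-$ *lower anchors* at $(0,-3)$, $g$ *idle agents* at $(3,0)$, and $q$ *sliders*. Slider $j$ has position $P_j(z)$ when its *value* is $z$, where

$$P_1(z)=(0,-z),\quad P_2(z)=(1,-1+z),\quad P_3(z)=(2,-z),\quad P_4(z)=(1,1+z).$$

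The numbers are chosen as follows.

- If $a\le3$, take $q=2$, $b^+=a-2$ and $b^-=g=0$. In this case $a\le s+1$.
- If $a\ge4$, then $s\ge3$. Take $q=4$, $b^\pm=b=\min\{s-3,\lfloor(a-4)/2\rfloor\}$ and $g=a-2b-4$. Then $0\le g\le2s-3$.

In both cases,

$$\text{each occupied track has at most }2s\text{ agents strictly on either side of it.}\tag{1}$$

Let $\mathcal X$ be the set of configurations in which each agent lies on the track of its counterpart in the reference team.

Slider indices are cyclic modulo $q$. Let $H_j(\alpha,\beta)$ be the closed half-plane bounded by the line through $P_j(\alpha)$ and $P_{j+1}(\beta)$. We take the upper side for odd $j$ and the lower side for even $j$. Then

$$P_j(z)\in H_j(\alpha,\beta)\iff z\le\alpha,\qquad P_{j+1}(z)\in H_j(\alpha,\beta)\iff z\ge\beta.\tag{2}$$

The table lists the reference agents, other than sliders $j$ and $j+1$, that lie outside $H_j(0,0)$ when all values are zero. Their number is $w_j$.

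| $q$ | $j$ | $H_j(0,0)$ | Agents outside | $w_j$ |
|---|---|---|---|---|
| 2 | 1 | $y\ge-x$ | none | $0$ |
| 2 | 2 | $y\le-x$ | upper anchors | $b^+$ |
| 4 | 1 | $y\ge-x$ | lower anchors | $b$ |
| 4 | 2 | $y\le x-2$ | upper anchors, sliders 1 and 4 | $b+2$ |
| 4 | 3 | $y\ge2-x$ | lower anchors, sliders 1 and 2 | $b+2$ |
| 4 | 4 | $y\le x$ | upper anchors | $b$ |

Only sliders $j$ and $j+1$ lie on the boundary of $H_j(0,0)$. We can thus fix $\kappa\in(0,1/2)$ such that the last two columns remain valid whenever $\alpha$, $\beta$ and all slider values are in $[0,\kappa]$.

For a finite nonempty $Z\subset[0,\kappa]$, the round $\mathcal R(Z)$ consists of:

- the *anchor tasks* $(\{y\ge3-5x\},\,b^-+1)$ and $(\{y\le5x-3\},\,b^++1)$;
- the *range tasks* $(H_j(\max Z,\min Z),\,w_j)$ for all $j$;
- the *gap tasks* $(H_j(\alpha,\beta),\,w_j+1)$ for all $j$ and all consecutive elements $\alpha<\beta$ of $Z$.

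All allowances are at most $s$.

**Lemma III.7.** *The reference team satisfies $\mathcal R(Z)$ when all sliders have the same value $z\in Z$. Conversely, in every configuration of $\mathcal X$ that satisfies $\mathcal R(Z)$, the $(b^-+1)$-th lowest agent on track $0$ is at $P_1(z)$ for some $z\in Z$.*

*Proof.* The first claim follows from (2) and the table.

For the converse, track $0$ holds $b^++b^-+1$ agents. By the anchor tasks, at least $b^+$ of them have height at least $3$, and at least $b^-$ have height at most $-3$. Designate $b^+$ and $b^-$ such agents as anchors, and call the remaining one slider 1. These anchors lie outside the half-planes indicated in the table. They exhaust the allowances of range tasks $1$ and $q$, so every other agent lies in both of those regions.

Put $I=[\min Z,\max Z]$. By (2), slider 1 has a value $z_1\in I$. It is therefore the $(b^-+1)$-th lowest agent on its track. If $q=2$, the agent on track $1$ likewise has a value $z_2\in I$.

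Suppose that $q=4$. Both agents on track $1$ lie between $P_2(\min Z)$ and $P_4(\max Z)$. Range task 2 already excludes the upper anchors and slider 1, so it excludes at most one further agent. Hence one agent on track $1$ is at $P_2(z_2)$ with $z_2\in I$. In the same way, range task 3 shows that one is at $P_4(z_4)$ with $z_4\in I$. These two agents are distinct, and they use up the remaining allowances of range tasks 3 and 2, respectively. The agent on track $2$ lies in both regions, so it is at $P_3(z_3)$ with $z_3\in I$.

In either case, each $H_j(\alpha,\beta)$ now excludes at least $w_j$ agents other than sliders $j$ and $j+1$. For consecutive $\alpha<\beta$ in $Z$, the gap tasks give

$$z_j\le\alpha\quad\text{or}\quad z_{j+1}\ge\beta\qquad\text{for every }j.$$

If $z_1>\alpha$, then $z_2\ge\beta>\alpha$. Continuing around the cycle gives $z_1\ge\beta$. So $z_1$ lies in no gap of $Z$, and $z_1\in Z$. ∎

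The case $q=2$ adapts the two-server construction of [7]. The four-slider cycle and the anchors are what allow nearly $4s$ agents.

**Proposition III.8.** *$\mathsf H(2,a)$ holds for $s\ge1$ and $2\le a\le\max\{2,4s-5\}$.*

*Proof.* Fix $R$, take $(Z_t)$ from Lemma III.6, and consider the mission $(\mathcal R(Z_t))$. An order statistic of the heights on a track changes by no more than the team travels. By Lemma III.7, an online controller in $\mathcal X$ thus yields an online player of no greater cost. The mission is therefore $R$-hard in $\mathcal X$. From the configuration with all heights zero, it can be toured by vertical moves at expected cost at most $6a+4$.

Take $\delta$ from Lemma III.3 for initial heights in $[-R,R]$. Stretch the $x$-axis by a factor $L>\max\{R,R/\delta\}$, which leaves vertical travel unchanged. Before the stretched mission, insert the following round for each occupied track $\xi$.

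Let $\mu_\xi$ be the number of agents on that track. The two lines $y=\pm\theta(x-L\xi)$ form four open rays from $(L\xi,0)$. Move the reference agents on the other tracks vertically onto these rays, with at most $s$ on each; this is possible by (1). Each of the four closed half-planes bounded by the two lines excludes exactly one ray. Use these half-planes as regions, each with allowance equal to the number of reference agents on the ray that it excludes. For small $\theta>0$, the inserted rounds add at most $1$ to the tour cost.

The four allowances sum to $a-\mu_\xi$, and the four regions have only $(L\xi,0)$ in common. Every configuration satisfying the round thus has at least $\mu_\xi$ agents at this point.

Consider an unconfined online controller while its cost is below $R/2$. No agent can visit two of the points $(L\xi,0)$, and $\sum_\xi\mu_\xi=a$. So the inserted rounds assign exactly $\mu_\xi$ agents to each track $\xi$. Afterwards, each agent remains within $R/2$ of its point $(L\xi,0)$.

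Replace each agent's position $(x,y)$ by $(\xi,y)$, which is within $\delta$ of $(x/L,y)$. After relabeling, this gives an online controller in $\mathcal X$, of no greater cost, that satisfies the unstretched rounds up to $\delta$. By Lemma III.3, the full mission is $R/2$-hard. Its expected tour cost is at most $6a+5$, so Lemma III.2 applies. ∎

## IV. Controller Synthesis

We first show that, when $M>2^ns$, any plan for the team can be replaced by one short path. Let $\mathcal K_t$ be the intersection of the regions in round $t$, and let $\mathcal K_0$ be the convex hull of the initial positions.

**Proposition IV.1.** *Let $M>2^ns$. For every $s$-admissible mission, there are points $\mathbf y^t\in\mathcal K_t$, $t=0,\dots,T$, with*

$$\sum_{t=1}^T\|\mathbf y^t-\mathbf y^{t-1}\|\le\frac{\gamma_n}{M-2^ns}\,\mathrm{OPT}.$$

*Proof.* Fix an optimal plan. Consider the pair $(0,\mathcal K_0)$ and all pairs $(t,\mathcal C)$ in which $\mathcal C$ is a region of round $t$. Equip them with the pseudometric $d(\tilde{\mathbf x}^t,\tilde{\mathbf x}^{t'})$, and put $F(t,\mathcal C)=\mathcal C$.

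Choose at most $2^n$ pairs. For each of them, at most $s$ agents have $\mathbf x_i^t\notin\mathcal C$. So a set $\mathcal J$ of at least $M-2^ns$ agents is present for all the chosen pairs. By convexity,

$$(t,\mathcal C)\mapsto\frac1{|\mathcal J|}\sum_{i\in\mathcal J}\mathbf x_i^t$$

is a selection on these pairs. Its Lipschitz constant is at most $1/(M-2^ns)$.

Theorem II.1 gives a selection on all pairs with constant $\gamma_n/(M-2^ns)$. Pairs with the same $t$ are at distance zero, so they receive a common point $\mathbf y^t\in\mathcal K_t$. Summing over consecutive rounds proves the bound. ∎

The *gathering controller* applies the rule of Theorem II.2 to $\mathcal K_1,\mathcal K_2,\dots$, starting at $\mathbf x_1^0$. In each round, it drives every agent along a straight line to the chosen point. It never computes the selection of Proposition IV.1, which is needed only in the analysis.

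**Remark IV.2.** After the first round, the agents move together. By convexity, a task that appears in two consecutive rounds holds throughout the motion between them. The controller therefore maintains counting invariance for standing tasks while it completes new ones.

**Theorem IV.3.** *Let $0\le s<M$, and fix any initial configuration.*

***(i)*** *If $M>2^ns$, the gathering controller is $K$-competitive with*

$$K=\frac{n\gamma_n}{1-2^ns/M}.$$

***(ii)*** *If $n\ge2$ and $2\le M\le2^ns-5$, no deterministic or randomized online controller is $K$-competitive for any finite $K$. This remains true if every round is a single task, every region is a ball, and the controller need only satisfy the tasks up to a fixed $\varepsilon\ge0$.*

*Proof.* **(i)** By Proposition IV.1, the sets $\mathcal K_t$ are nonempty. They can be visited in order from $\mathbf x_1^0$ by a path of length at most $\Delta+\gamma_n\mathrm{OPT}/(M-2^ns)$, where $\Delta$ is the diameter of $\mathcal K_0$. Theorem II.2 gives

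$$J\le M\Delta+Mn\Big(\Delta+\frac{\gamma_n\,\mathrm{OPT}}{M-2^ns}\Big).$$

**(ii)** The hypothesis implies $s\ge1$. Put $a_*=\max\{2,4s-5\}$. We claim that $\mathsf H(n,a)$ holds for

$$2\le a\le a_*+(2^n-4)s.$$

For $n=2$, this is Proposition III.8. In passing from $n$ to $n+1$, Lemma III.4(ii) and Proposition III.5 allow us to add any number of agents from $0$ to $2^ns$. This proves the claim, and hence $\mathsf H(n,M)$.

Fix $R$, and take an $R$-hard mission with expected tour cost at most $1$. Take $\delta$ from Lemma III.3, with $\mathcal X$ the set of all configurations and $\mathcal B=\{\tilde{\mathbf x}:d(\tilde{\mathbf x},\tilde{\mathbf 0})\le1\}$. Let $W\subset\mathbb R^n$ be a compact set containing an optimal tour for each outcome. We modify the mission in two ways.

First, replace each half-space $H$ by a closed ball that contains $H\cap W$ and lies in $H^{\delta/3}$. A sufficiently large ball tangent to the boundary of $H^{\delta/3}$ has this property.

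Second, replace each round by $N\ge2R/\delta$ passes through its tasks, with one task per new round. The tours remain feasible at the same cost.

Suppose that a deterministic controller starts in $\mathcal B$, satisfies the new tasks up to $\delta/3$, and has so far paid less than $R/2$. Among the $N$ passes for a given original round, one involves less than $\delta/3$ of travel. Any configuration from that pass satisfies the whole original round up to $\delta$. Selecting these configurations defines an online controller for the original mission, with tolerance $\delta$ and no greater cost. Lemma III.3 gives $\mathbb P(J\ge R/2)\ge1/2$, so $\mathbb EJ\ge R/4$.

Finally, scale the new mission by a factor $\lambda\ge\max\{3\varepsilon/\delta,\ d(\tilde{\mathbf x}^0,\tilde{\mathbf 0})\}$. Every deterministic controller with tolerance $\varepsilon$ then has $\mathbb EJ\ge\lambda R/4$ from $\tilde{\mathbf x}^0$. Conditioning on a controller's random choices extends this bound to randomized controllers. On the other hand, $\mathbb E\,\mathrm{OPT}\le2\lambda$. Competitiveness would imply

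$$\lambda R/4\le2K\lambda+c,$$

which fails when $R>8K$ and $\lambda$ is large. ∎

We now compare dynamic allocation with preassignment. Let all agents start at the origin, let every allowance equal $s$, and put $m=M-s$. A plan is *preassigned* if the same $m$ agents lie in every region of every round. The *price of preassignment* $\Pi$ is the supremum of the least preassigned cost divided by OPT. It is taken over all such $s$-admissible missions that have a preassigned plan and $\mathrm{OPT}>0$.

**Corollary IV.4.** *For all $n\ge1$ and $0\le s<M$, we have $\Pi=\infty$ if $M\le2^ns$, and otherwise*

$$\frac{m}{M-2^ns}\le\Pi\le\gamma_n\,\frac{m}{M-2^ns}.$$

*Proof.* The least preassigned cost is $m\ell$, where $\ell$ is the length of a shortest path from the origin through $\mathcal K_1,\dots,\mathcal K_T$. Proposition IV.1 gives the upper bound.

For the lower bound, put $a=\min\{M,2^ns\}$ and take an $R$-crowded mission from Proposition III.5. Its value of $\ell$ is finite. Since $a+1$ agents could follow the shortest path together, $\ell\ge R/(a+1)$.

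Raise all allowances to $s$. Intersect all regions with a ball containing both this path and the tour of cost at most $1$. This leaves $\ell$ unchanged. Let $a$ agents follow the tour and the others follow the path. Then $\mathrm{OPT}\le1+(M-a)\ell$, and $\mathrm{OPT}>0$ because $\ell>0$. Hence

$$\Pi\ge\frac{m\ell}{1+(M-a)\ell}.$$

Letting $R\to\infty$ proves both remaining claims. ∎

## V. Case Study

The emergency-response example in [1] has 12 planar drones, and the scalability study there reports results for 800 agents. For these fleet sizes, Theorem IV.3 gives the following ranges of the largest allowance $s$.

| Dimension | Fleet size | Finite ratio | No finite ratio | Undecided |
|---|---|---|---|---|
| 2 | 12 | $s\le2$ | $s\ge5$ | $s=3,4$ |
| 3 | 12 | $s\le1$ | $s\ge3$ | $s=2$ |
| 2 | 800 | $s\le199$ | $s\ge202$ | $s=200,201$ |
| 3 | 800 | $s\le99$ | $s\ge101$ | $s=100$ |

If every task requires at least 10 of the 12 planar drones, gathering is $6\gamma_2$-competitive. If a task may require any number from 7 to 12, no controller has a finite ratio. These are worst-case statements over missions, and they do not assess the particular mission simulated in [1].

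The larger fleet shows the gap from Helly's bound. With $n=2$, $M=800$ and $s=250$, every satisfiable round can be met by gathering, because $M>3s$. Even so, neither gathering nor any other online controller is competitive.

## VI. Conclusion

For convex counting tasks in dimension $n\ge2$, bounded online inefficiency has a sharp threshold at the absent fraction $2^{-n}$. When $M>2^ns$, the team can move as one unit and lose only a factor depending on $n$ and $s/M$. When $2\le M\le2^ns-5$, the best allocation in hindsight can be arbitrarily cheaper than what any online controller achieves.

The sizes $2^ns-4\le M\le2^ns$ are not settled in general. The lower bound also uses tasks with different counts, so the threshold for a single fixed count remains open. Future work includes these two questions, explicit values of $\gamma_n$, and models with collision avoidance or individual objectives.
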